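\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\xic}{x_{\mathrm{ic}}}
\newcommand{\Xf}{X_{\mathrm{free}}}
\newcommand{\Xg}{X_{\mathrm{goal}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}

\begin{document}
\title{The Dimension of a Label Correcting Search\\ for Analytic Control-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The generalized label correcting (GLC) method searches piecewise constant inputs with time step proportional to $1/R$ and labels the cubes of side $1/\eta$ that it reaches. We count these labels for real-analytic control-affine systems with inputs on a grid of spacing $1/q$. For a feasible problem with uniformly positive running cost, and $\eta$ a sufficiently large fixed power of $R$, the count is $\eta^d$ up to powers of $R$ and $q$ that do not depend on $\eta$. Here $d$ is the limit, as $k\to\infty$, of the dimension spanned at the initial state by Lie brackets of length at least $k$. The same analysis shows that, on a bounded horizon, the number of distinct states is polynomial in $qR$ when $d=0$ and superpolynomial in $R$ when $d>0$.
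\end{abstract}

\section{Introduction}

A planner that has no steering function builds a tree by applying a fixed list of inputs at every vertex. The tree has exponential size, so its vertices must be merged. For a few systems they merge on their own. Quantized accelerations keep a double integrator on a lattice, which underlies the approximation algorithm of Donald, Xavier, Canny and Reif~\cite{DXCR}. Bicchi, Marigo and Piccoli~\cite{BMP} found lattices for quantized systems in chained form. For other systems, lattices are usually manufactured by solving boundary value problems~\cite{PKK}.

The alternative is to merge vertices whose states are close. This is done in the planner of Barraquand and Latombe~\cite{BL}, in SST~\cite{SST}, and in tree-based dynamic programming~\cite{SAF}. Paden and Frazzoli~\cite{PF} gave conditions under which it converges to the optimal cost. Their GLC method uses a time step proportional to $1/R$ and cubes of side $1/\eta$. For dynamics with Lipschitz constant $L_f>0$ and a depth limit $bR\log R$, their condition is $\eta/R^{1+bL_f}\to\infty$. The cubes are thus smaller than the time step by a possibly large power of $R$.

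The usual bound on the size of such a search counts all cubes in a region of the state space $\RR^n$, which gives $\eta^n$. For example, the recent bound of Deshpande and How~\cite{DH} for flat systems has the full dimension of the flat state as its exponent. However, the inputs are discretized far more coarsely than the states, and it is not clear that they can reach most of these cubes. How many labels does the search actually create?

This paper answers the question for analytic control-affine systems with inputs on a rational grid, when $\eta$ is a large fixed power of $R$. The exponent of $\eta$ is an integer $d\le n$ read from the lower central series of the Lie algebra of the system. It is $0$ for the double integrator, $1$ once viscous friction is added, and $2$ for both the pendulum and the three-state wheeled robot. We also obtain a converse to the lattice constructions above: if $d>0$, no increasingly dense choice of inputs makes exact merging polynomial in $R$.

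The closest mathematical results concern growth of groups. Gromov's theorem~\cite{Gromov} and its finitary form~\cite{BGT} derive virtual nilpotency from polynomial growth, and Carri\`ere~\cite{Carriere} proved an analogue for Riemannian foliations. Bass~\cite{Bass} and Guivarc'h~\cite{Guivarch} computed the degree of growth. Here the generators change with $R$, they cannot be inverted because of drift, and their Lie algebra may be infinite dimensional. Moreover, we count the images of one point at a prescribed spatial scale. For sums of real numbers, Hanson, Roche-Newton and Rudnev~\cite{HRR} showed that each nonvanishing higher difference of a sequence contributes another power to the size of its iterated sumsets. Our lower bound can be read as a noncommutative, metric version of that principle.

Section~\ref{sec:count} states the results and Section~\ref{sec:examples} evaluates them on standard systems. The proofs are in Section~\ref{sec:analysis}.

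\section{Counting Labels}\label{sec:count}

\subsection{Problem Formulation}

The system is
\begin{equation}\label{eq:system}
\dot x=f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad x(0)=\xic\in\RR^n,\quad u\in\Omega\subset\RR^m,
\end{equation}
with $m\ge1$. As in~\cite{PF}, $\U$ denotes the measurable signals $u:[0,\tau(u)]\to\Omega$, with the metric
\[
d_\U(u,u')=\int_0^{\min\{\tau(u),\tau(u')\}}\|u(t)-u'(t)\|\,dt+u_{\max}|\tau(u)-\tau(u')|,
\]
where $u_{\max}$ bounds the norm on $\Omega$. The map from initial to terminal state under $u$ is written $\Phi_u$. Concatenation is read from left to right, so $\Phi_{uu'}=\Phi_{u'}\circ\Phi_u$.

Fix $c>0$. At resolution $R\in\mathbb N$ the time step is $\Delta=c/R$ and the inputs come from a finite set $\Omega_R\subset\Omega$. A \emph{word} over $\Omega_R$ is identified with the signal that holds each of its letters for time $\Delta$. For $T>0$ let
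\begin{align*}
N_R(T)&=\#\{\Phi_w(\xic): w\text{ a word},\ \tau(w)\le T\},\\
K_R(T,\eta)&=\#\{\lfloor\eta\,\Phi_w(\xic)\rfloor: w\text{ a word},\ \tau(w)\le T\},
\end{align*}
where the floor acts on each coordinate. The first quantity counts the vertices that remain after exact merging. The second counts the equivalence classes of the GLC method. We call the level sets of $x\mapsto\lfloor\eta x\rfloor$ \emph{cells}.

\paragraph{Assumptions.} A-1 and A-2 hold throughout. A-3 and A-4 are used only where stated.
\begin{enumerate}[label=\textbf{A-\arabic*},leftmargin=1cm]
\item The fields $f_0,\dots,f_m$ are real analytic on $\RR^n$. From every state, solutions exist for all positive time under measurable inputs with values in the convex hull of $\Omega$.
\item The set $\Omega$ is compact with affine hull $\RR^m$, and the dispersion of $\Omega_R$ in $\Omega$ tends to zero. The set $\Omega$ may be finite.
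\item $\Omega_R\subset q^{-1}\ZZ^m$ for a positive integer $q=q(R)$.
\item The free space $\Xf$ and the goal $\Xg$ are open, $\xic\in\Xf\setminus\overline{\Xg}$, and some signal in $\U$ reaches $\Xg$ without leaving $\Xf$. The cost $J(u)$ is the integral of a continuous function $g(x,u)\ge g_0>0$.
\end{enumerate}

We write $a\lesssim b$ if $a\le Cb$ for all sufficiently large $R$, and $a\asymp b$ if also $b\lesssim a$. The constant may depend on the problem data and on fixed parameters such as $c$, $T$ and $A$ below. It does not depend on $R$, $q$ or $\eta$.

\subsection{Exponents from the Lower Central Series}

The bracket of vector fields is $[X,Y]=(DY)X-(DX)Y$. Let $\fg_k$ be the real span of the brackets of $f_0,\dots,f_m$ of length exactly $k$, and let $\fg=\sum_k\fg_k$. Define
\[
E_k(x)=\sum_{j\ge k}\fg_j(x),\qquad d_k=\dim E_k(\xic),\qquad d=\lim_{k\to\infty}d_k .
\]
The spaces $E_k$ decrease. They differ from the increasing flag used in controllability, which is built from brackets of length \emph{at most} $k$.

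Let $s\ge1$ be the least integer with $d_{s+1}=d$, and put $E=E_{s+1}(\xic)$. Evaluate the brackets of length $k$ at $\xic$ and project them to $\RR^n/E$. Let $r_k$ be the dimension over $\QQ$ of the rational span of these vectors. Set
\[
\mu=\sum_{k=1}^s(d_k-d)=\sum_{k=1}^s k\,(d_k-d_{k+1}),\qquad \nu=\sum_{k=1}^s k\,r_k .
\]
Since $d_k-d_{k+1}\le r_k$, we have $\mu\le\nu$.

\begin{remark}
The condition $d=0$ says that $\fg$ is nilpotent on the orbit of $\xic$. Indeed, suppose the ideal $\sum_{j>s}\fg_j$ vanishes at $x$. The pullback to $x$ of any of its fields along the flow of $f_i$ is analytic in time and has zero Taylor series. Hence the ideal vanishes along that flow line, and by repetition on the whole orbit. If $d_1=n$ the orbit is open, so $d=0$ is equivalent to nilpotency of $\fg$.
\end{remark}

\subsection{Algorithm Description and Main Results}

We recall Algorithm~1 of~\cite{PF}. A queue initially holds the empty word, and the set $\Sigma$ of labels is empty. Each iteration removes a cheapest word from the queue. If it ends in $\Xg$, it is returned. Otherwise its one-letter extensions $w$ are examined in turn. An extension is discarded if it leaves $\Xf$, if its length reaches the depth limit $h(R)$, or if its terminal cell has a label $z$ with
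\[
\tau(z)\le\tau(w)\quad\text{and}\quad J(z)+\vartheta_R\le J(w).
\]
Every other extension is queued. It also becomes the label of its cell if the cell has no label or a more expensive one. We assume $h(R)/R\to\infty$. The threshold $\vartheta_R\ge0$ may be arbitrary here; in~\cite{PF} it is zero for minimum-time problems.

The principal result counts the equivalence classes.

\begin{theorem}\label{thm:cells}
Fix $T>0$ and $A\ge s$.
\begin{enumerate}[label=(\roman*)]
\item If $R^s\le\eta\le R^A$, then $K_R(T,\eta)\gtrsim\eta^dR^\mu$.
\item If A-3 holds and $\eta\ge1$, then $K_R(T,\eta)\lesssim\eta^d(qR)^\nu$.
\end{enumerate}
\end{theorem}

Obstacles, pruning and early termination leave the exponent of $\eta$ unchanged.

\begin{theorem}\label{thm:labels}
Assume A-3 and A-4, fix $A\ge s+1$, and let $R^{s+1}\le\eta\le R^A$. However ties are broken, the GLC method terminates with
\[
\eta^dR^{\mu-d}\ \lesssim\ |\Sigma|\ \lesssim\ \eta^d(qR)^\nu .
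\]
If $g\equiv1$ and $\vartheta_R=0$, exactly $|\Sigma|+1$ words enter the queue.
\end{theorem}

The same estimates decide when conventional label correcting, which merges only equal states, has polynomially many vertices.

\begin{corollary}\label{cor:exact}
Fix $T>0$. If $d=0$ and A-3 holds, then $N_R(T)\lesssim(qR)^\nu$. If $d>0$, then $N_R(T)\gtrsim R^A$ for every $A$.

The second conclusion also holds for words formed from arbitrary finite libraries $\mathcal P_R\subset\U$ of motion primitives, provided that for each $v\in\Omega$ the constant signal $v$ on $[0,\Delta]$ is within $d_\U$-distance $o(\Delta)$ of a concatenation from $\mathcal P_R$.
\end{corollary}

The last result concerns the sharpness of the two alternatives.

\begin{theorem}\label{thm:sharp}
In (i) and (ii), let $\Omega_R=\Omega$ be a fixed finite subset of $\QQ^m$ and fix $T>0$.
\begin{enumerate}[label=(\roman*)]
\item If $d=0$, then $N_R(T)\asymp R^\nu$ for all $c$ outside a countable set.
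\item If $\fg$ is not nilpotent, then for almost every $\xic$ and all $c$ outside a countable set depending on $\xic$, we have $N_R(T)\ge2^{\lfloor\sqrt{TR/c}\rfloor}$ for every $R$.
\item For every function $\omega(R)\to\infty$ there are a system on $\RR^3$ satisfying A-1, with $\Omega_R=\Omega=\{0,1\}$, and an initial state with $d=1$, such that for every $c$ and $T$ we have $N_R(T)\le R^{\omega(R)}$ for infinitely many $R$.
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:examples}

In the first four examples $\Omega_R=\Omega=\{-1,0,1\}$, $\xic=0$, and $R^s\le\eta\le R^A$. Each has $\mu=\nu$, so Theorem~\ref{thm:cells} determines $K_R$ up to a constant factor.

\paragraph{Double integrator:} Let $\dot p=v$, $\dot v=u$. Then $(d_1,d_2,d_3)=(2,1,0)$ and $r_1=r_2=1$. Hence $s=2$ and $K_R\asymp R^3$, the size of the familiar lattice.

\paragraph{Double integrator with friction:} Let $\dot p=v$, $\dot v=u-v$. For each $k\ge2$ the space $\fg_k$ is spanned by the constant field $(1,-1)$. Hence $d=s=\mu=\nu=1$ and $K_R\asymp\eta R$. The quantity $p+v$ remains in $\Delta\ZZ$, but exact merging is no longer polynomial.

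\paragraph{Pendulum:} Let $\dot\theta=v$, $\dot v=u-\sin\theta$. At the origin, repeated brackets of $f_0$ with $f_1$ alternate between the two coordinate directions. Hence $d=2$, $s=1$, $\mu=\nu=0$ and $K_R\asymp\eta^2$. Three input values suffice to reach a positive fraction of the cells in a bounded region at every such scale.

\paragraph{Wheeled robot:} Let $f=(\cos\theta,\sin\theta,u)$, where $\theta$ is the third state. For $k\ge2$ the space $E_k$ is the plane of positions. Hence $d=2$, $s=\mu=\nu=1$ and $K_R\asymp\eta^2R$. Counting all cells would give $\eta^3$.

\paragraph{Linear systems:} For a controllable system $\dot x=Fx+Bu$ with $\xic=0$, we have $E_k(0)=F^{k-1}\RR^n$. Thus $d$ is the number of nonzero eigenvalues of $F$, counted with algebraic multiplicity.

\subsection{Observations and Discussion}

Both $\mu$ and $\nu$ can occur for one system. Start the double integrator at $(p,v)=(0,1)$, so that $\mu=3$ and $\nu=4$. If $c=1$, all states lie in $\frac12\Delta^2\ZZ\times\Delta\ZZ$ and $N_R\asymp R^3$. For all but countably many $c$, Theorem~\ref{thm:sharp}(i) gives $N_R\asymp R^4$.

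The polynomial bound on $N_R$ needs an arithmetic assumption such as A-3. For $\dot x=u$ with $R$ rationally independent input values, as produced by random sampling, $N_R$ is exponential although $d=0$.

The restriction $\eta\le R^A$ in Theorem~\ref{thm:cells}(i) is needed as well. Since $K_R\le N_R$, Theorem~\ref{thm:sharp}(iii) shows that $A$ cannot be replaced, for all systems, by any function of $R$ tending to infinity.

Finally, Corollary~\ref{cor:exact} concerns libraries whose primitives may all be applied at every state. State lattices such as~\cite{PKK} choose their primitives according to the state. When $d>0$, some such restriction on concatenation is necessary for exact merging to be polynomial in $R$.

\section{Analysis of the Label Count}\label{sec:analysis}

Section~\ref{sec:lower} constructs many separated terminal states. Section~\ref{sec:upper} confines all terminal states to few pieces of dimension $d$. Section~\ref{sec:pruning} accounts for pruning, and Section~\ref{sec:generic} proves Theorem~\ref{thm:sharp}.

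\subsection{Separated Terminal States}\label{sec:lower}

Choose affinely independent $v_0,\dots,v_m\in\Omega$ and put $X_i=f(\cdot,v_i)$. These fields span $\fg_1$. For each $R$, choose signals $\ell_0,\dots,\ell_m$ with $\ell_i$ at $d_\U$-distance $o(\Delta)$ from the constant signal $v_i$ on $[0,\Delta]$. By A-2 we may take $\ell_i$ to be a letter of $\Omega_R$. For the libraries in Corollary~\ref{cor:exact} we take it to be a concatenation of primitives. In this subsection, words are formed from the $\ell_i$.

For maps, $F=o(\Delta^k)$ means that $\Delta^{-k}F$ and each of its derivatives tend to zero uniformly on compact sets. The integral form of~\eqref{eq:system} gives $\Phi_{\ell_i}=\id+\Delta X_i+o(\Delta)$. Consequently, a word $b$ whose sequence of indices does not depend on $R$ satisfies
\[
\Phi_b=\id+\Delta X_b+o(\Delta),
\]
where $X_b$ is the sum of the $X_i$ over its letters. A pair $(a,b)$ of such words has \emph{order} $k$ and \emph{leading field} $Z$ if
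\[
\Phi_a-\Phi_b=\Delta^kZ+o(\Delta^k).
\]

Commutators produce small displacements of this kind in the work of Ghys~\cite{Ghys} and in the Solovay--Kitaev algorithm~\cite{DN}. Since inverses are unavailable here, we use the substitution behind the semigroup identities of Mal'cev and of Neumann and Taylor~\cite{NT}.

\begin{lemma}\label{lem:pairs}
For each $k$, the span of the leading fields of pairs of order $k$ contains $\fg_k$.
\end{lemma}
\begin{proof}
For $k=1$, pair $\ell_i$ with the empty word. Now let $(a,b)$ have order $k$ and leading field $Z$, and let $y$ be one letter or empty. Put
\[
F=\Phi_a-\Phi_b,\qquad P=\Phi_b\circ\Phi_y-\id,\qquad P'=\Phi_y\circ\Phi_b-\id .
\]
Both $P$ and $P'$ equal $\Delta V+o(\Delta)$, where $V=X_b+X_y$. We have the exact identities
\[
\Phi_{ayb}=\Phi_a+P\circ\Phi_a,\qquad \Phi_{bya}=\Phi_b+P\circ\Phi_b+F\circ(\id+P').
\]
Subtracting them gives
\begin{align*}
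\Phi_{ayb}-\Phi_{bya}
&=\int_0^1 DP(\Phi_b+tF)\,F\,dt-\int_0^1 DF(\id+tP')\,P'\,dt\\
&=\Delta^{k+1}[Z,V]+o(\Delta^{k+1}).
\end{align*}
Thus $(ayb,bya)$ has order $k+1$. The leading fields for $y=\ell_i$ and for empty $y$ differ by $[Z,X_i]$. Since $[\fg_k,\fg_1]=\fg_{k+1}$, the claim follows by induction. \qed
\end{proof}

We now insert about $R$ interchangeable pairs for each order and each available direction. The choices at order $k$ act as the $k$th digit of the terminal state.

\begin{lemma}\label{lem:separated}
Fix $\tau>0$ and $A\ge s$. There is $\kappa>0$ such that, for all large $R$ and all $\rho\in[R^{-A},R^{-s}]$, at least $\kappa R^\mu\rho^{-d}$ words of duration at most $\tau$ have terminal states at mutual distances at least $\kappa\rho$.
\end{lemma}
\begin{proof}
Choose an integer $k^*\ge s+1$ with $R^{-k^*}\le\rho\le R^{1-k^*}$. Only finitely many values of $k^*$ occur, so we treat it as fixed. If $d_1=0$ the claim is trivial. Otherwise put $l=\sum_{k\le k^*}d_k$, and let $k_1,\dots,k_l$ list each $k\le k^*$ exactly $d_k$ times. Near $\xic$ we have $\dim E_k(x)\ge d_k$ for all $k\le k^*$. Decrease $\tau$ so that this holds along all trajectories from $\xic$ of duration at most $\tau$.

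\emph{Step 1: independent directions along one trajectory.}
A \emph{segment} is a composition of flows $\Psi=e^{t_rX_{i_r}}\circ\cdots\circ e^{t_1X_{i_1}}$ with all $t_j\ge0$. Its duration is $\sum t_j$. Write $\Psi^*Z(x)=D\Psi(x)^{-1}Z(\Psi(x))$. Then
\[
\partial_{t_1}\cdots\partial_{t_r}\Psi^*Z(x)\big|_{t=0}=[X_{i_1},[\dots,[X_{i_r},Z]\dots]](x).
\]
Together with Lemma~\ref{lem:pairs}, this gives the following fact for every $\varepsilon>0$. A subspace that contains $\Psi^*Z(x)$ for all segments of duration less than $\varepsilon$ and all leading fields $Z$ of order $k$ must contain $E_k(x)$.

We successively choose segments $\Psi_j$ of duration less than $\tau/(2l)$ and pairs $(a_j,b_j)$ of order $k_j$ with leading fields $Z_j$. Put $\Theta_j=\Psi_j\circ\cdots\circ\Psi_1$, with $\Theta_0=\id$. At stage $j$, the earlier vectors $\Theta_i^*Z_i(\xic)$ with $k_i=k_j$ span a space of dimension less than $d_{k_j}$. Transport this space by $D\Theta_{j-1}(\xic)$ and apply the fact above at $x=\Theta_{j-1}(\xic)$. It provides $\Psi_j$ and $Z_j$ for which $\Theta_j^*Z_j(\xic)$ lies outside the span of those earlier vectors.

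Define
\[
z_j=D\Theta_l(\xic)\,\Theta_j^*Z_j(\xic).
\]
For each $k$, the $z_j$ with $k_j=k$ are linearly independent. Hence there is $\sigma>0$ such that
\begin{equation}\label{eq:independent}
\Big\|\sum_{k_j=k}\lambda_jz_j\Big\|\ge2\sigma\sum_{k_j=k}|\lambda_j|
\end{equation}
for all $k\le k^*$ and all real $\lambda_j$. Put $B=\sigma+\max_j\|z_j\|$.

\emph{Step 2: a family of words.}
Form a word $\psi_j$ from $\Psi_j$ by replacing each flow $e^{tX_i}$ with $\lfloor t/\Delta\rfloor$ copies of $\ell_i$. Each letter differs from $e^{\Delta X_i}$ by $o(\Delta)$. Gronwall's inequality, applied to the state and its first variation, therefore gives $\Phi_{\psi_j}\to\Psi_j$ in $C^1$ on compact sets.

Let $M=\lfloor\theta/\Delta\rfloor$, where $\theta>0$ is a small constant. For $p\in\{0,\dots,M\}^l$ define
\[
w(p)=\psi_1\,a_1^{p_1}b_1^{M-p_1}\,\psi_2\,a_2^{p_2}b_2^{M-p_2}\cdots\psi_l\,a_l^{p_l}b_l^{M-p_l},
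\qquad x(p)=\Phi_{w(p)}(\xic).
\]
Let $p^+$ be obtained from $p$ by raising $p_j$ by one. Then $w(p)=\alpha b_j\beta$ and $w(p^+)=\alpha a_j\beta$ for some words $\alpha,\beta$. The inserted blocks have total duration $O(\theta)$, so their flows are within $O(\theta)$ of the identity in $C^1$. It follows that $\Phi_\alpha(\xic)$ is within $O(\theta)+o(1)$ of $\Theta_j(\xic)$. Near that point, $\Phi_\beta$ is within $O(\theta)+o(1)$ of $\Psi_l\circ\cdots\circ\Psi_{j+1}$ in $C^1$. These estimates are uniform in $p$. For small $\theta$ and large $R$ they give
\begin{equation}\label{eq:increment}
\big\|x(p^+)-x(p)-\Delta^{k_j}z_j\big\|\le\sigma\Delta^{k_j}.
\end{equation}
Fix $\theta$ so that, in addition, $lB\theta\le\sigma/2$ and every $w(p)$ has duration at most $\tau$ for large $R$.

\emph{Step 3: separation.}
Let $p\ne p'$, and let $k$ be the least order of a coordinate in which they differ. Put $\lambda=\sum_{k_j=k}|p_j-p_j'|\ge1$. Join $p$ to $p'$ by unit steps, moving monotonically in each coordinate. By~\eqref{eq:independent} and~\eqref{eq:increment}, the steps of order $k$ contribute a vector of norm at least $\sigma\lambda\Delta^k$. The remaining steps contribute at most $lMB\Delta^{k+1}\le\sigma\Delta^k/2$. Hence
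\begin{equation}\label{eq:separation}
\|x(p)-x(p')\|\ge\tfrac12\sigma\lambda\Delta^k .
\end{equation}

Restrict the $d$ coordinates of order $k^*$ to multiples of $\lceil\rho R^{k^*}\rceil$. Then the right side of~\eqref{eq:separation} is $\gtrsim\rho$, whether $k<k^*$ or $k=k^*$. Since $\sum_{k<k^*}d_k=\mu+(k^*-1)d$ and $M\asymp R$, the number of remaining $p$ is at least
\[
M^{\mu+(k^*-1)d}\Big(\frac{M}{2\rho R^{k^*}}\Big)^d\gtrsim R^\mu\rho^{-d}.
\]
\qed
\end{proof}

\subsection{Confinement to Pieces of Dimension $d$}\label{sec:upper}

We adjoin to the state a nilpotent system whose terminal values lie on a lattice. Lifting vector fields to a nilpotent model is an idea of Rothschild and Stein~\cite{RS}. Here the model is chosen so that fixing its state leaves $d$ degrees of freedom. Standard facts about free Lie algebras can be found in~\cite{Reutenauer}.

Let $\mathbb T$ be the free associative real algebra on $e_0,\dots,e_m$, with all terms of degree greater than $s$ set to zero. Let $L_k$ be the span of the commutators of length $k$, and put
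\[
\fn=L_1\oplus\dots\oplus L_s,\qquad G=\exp\fn .
\]
Substituting $f_i$ for $e_i$ sends $a\in L_k$ to a field $f_a\in\fg_k$, and we extend this notation linearly to $\fn$. For $v\in\RR^m$ write $e(v)=e_0+\sum_iv_ie_i$. The \emph{signature} of a signal is the terminal value of
\begin{equation}\label{eq:signature}
\dot S=S\,e(u(t)),\qquad S(0)=1 .
\end{equation}
It lies in $G$. For a word, it is the ordered product of $\exp(\Delta e(v))$ over the letters $v$.

Consider the $\QQ$-linear map $a\mapsto f_a(\xic)+E$ on the rational points of $L_k$. Its rank is $r_k$. Let $\fh_k$ be the real span of its kernel, and let $\fm_k$ be the real span of a rational complement of the kernel. Then $\dim\fm_k=r_k$. Put $\fh=\bigoplus\fh_k$ and $\fm=\bigoplus\fm_k$.

The space $\fh$ is a subalgebra of $\fn$. To see this, take homogeneous rational $a,b\in\fh$ whose degrees sum to at most $s$. Choose $Z,Z'$ in the ideal $\sum_{j>s}\fg_j$ that agree at $\xic$ with $f_a,f_b$, respectively. The fields $f_a-Z$ and $f_b-Z'$ vanish at $\xic$, and so does their bracket. Expanding that bracket gives $[f_a,f_b](\xic)\in E$.

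\begin{lemma}\label{lem:lattice}
Every $S\in G$ factors uniquely as $S=e^\zeta e^\xi$ with $\zeta\in\fh$ and $\xi\in\fm$. Under A-3, as $S$ ranges over the signatures of words of duration at most $T$, the factor $\xi$ takes $\lesssim(qR)^\nu$ values and the factor $\zeta$ takes $\lesssim(qR)^{\sum_kk\dim\fh_k}$ values.
\end{lemma}
\begin{proof}
By the Baker--Campbell--Hausdorff formula, the part of degree $k$ of $\log(e^\zeta e^\xi)$ is $\zeta_k+\xi_k$ plus a rational polynomial in the parts of lower degree. Solving degree by degree proves existence and uniqueness. It also shows that, in rational bases, $\zeta$ and $\xi$ are polynomials with rational coefficients in the coefficients of $S$. By uniqueness, the factorization commutes with the dilations $e_i\mapsto te_i$.

The signature of a word is the dilation by $\Delta/q$ of a product of exponentials of integer combinations of the $e_i$. All coefficients of such a product lie in $\frac1{s!}\ZZ$. Hence there is a fixed integer $Q$ such that each coordinate of $\zeta_k$ and $\xi_k$ lies in $(\Delta/q)^kQ^{-1}\ZZ$. These coordinates are bounded in terms of $T$, by~\eqref{eq:signature}. Each therefore takes $\lesssim(qR)^k$ values. \qed
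\end{proof}

We use two standard results.
\begin{itemize}
\item \emph{Nagano's theorem}~\cite{Nagano}. A Lie algebra of analytic vector fields partitions the underlying manifold into connected immersed analytic submanifolds, called leaves. The tangent space of a leaf at each point is the value of the algebra there.
\item \emph{Weak continuity}~\cite[Theorem 1]{Sontag}. For a smooth control-affine system, suppose uniformly bounded inputs converge weakly to an input whose trajectory exists on $[0,T]$. Then their trajectories converge uniformly to that trajectory. This extends to manifolds by covering the limit trajectory with finitely many charts.
\end{itemize}

\begin{lemma}\label{lem:fibres}
Fix $T>0$. There is $C$ such that, for every $y\in\fm$ and $\eta\ge1$, the signals of duration at most $T$ whose signature has $\xi=y$ terminate in at most $C\eta^d$ cells. If $d=0$, they have at most $C$ distinct terminal states.
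\end{lemma}
\begin{proof}
The map $S\mapsto\xi$ identifies the coset space $(\exp\fh)\backslash G$ with $\fm$. For $a\in\fn$, the left-invariant field $S\mapsto Sa$ therefore descends to a polynomial field $\bar a$ on $\fm$, and $a\mapsto\bar a$ preserves brackets. These fields span every tangent space of $\fm$. Moreover, $\bar a(0)=0$ exactly when $a\in\fh$.

The pair $(\xi,x)$ obeys the control-affine system on $\fm\times\RR^n$ with fields $(\bar e_i,f_i)$. Their Lie algebra consists of the fields
\[
(\bar a,\ f_a+Z),\qquad a\in\fn,\quad Z\in\textstyle\sum_{j>s}\fg_j .
\]
Its value at $(0,\xic)$ projects onto $\fm$ with kernel $\{0\}\times E$. The leaf $\mathcal L$ through $(0,\xic)$ thus has dimension $\dim\fm+d$. The projection $\pi:\mathcal L\to\fm$ is a submersion everywhere, because the fields $\bar a$ span every tangent space.

Let $\mathcal K$ be the set reached from $(0,\xic)$ within time $T$ by measurable inputs with values in the convex hull of $\Omega$. Near any instant, uniqueness of solutions shows that a trajectory coincides with a trajectory of the system restricted to one leaf. By connectedness of the time interval, it is a trajectory on $\mathcal L$ throughout. The set of these inputs on $[0,T]$ is weakly sequentially compact. Weak continuity, applied on the manifold $\mathcal L$, now shows that $\mathcal K$ is compact in the topology of $\mathcal L$.

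By the submersion theorem, $\mathcal K$ is covered by the images of finitely many smooth maps $\chi:V\times[0,1]^d\to\mathcal L$, where $V\subset\fm$ is a compact box and $\pi(\chi(y,z))=y$. The $\RR^n$-components of these maps are Lipschitz. For fixed $y$, the terminal states therefore lie in boundedly many uniformly Lipschitz images of $[0,1]^d$. Both claims follow. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:cells} and Corollary~\ref{cor:exact}]
Apply Lemma~\ref{lem:separated} with $\tau=T$ and $\rho=1/\eta$. A cell contains boundedly many points at mutual distances at least $\kappa/\eta$, which proves Theorem~\ref{thm:cells}(i). Multiplying the bounds of Lemmas~\ref{lem:lattice} and~\ref{lem:fibres} proves Theorem~\ref{thm:cells}(ii), and also the corollary when $d=0$. When $d>0$, take $A\ge s$ and $\rho=R^{-A}$ in Lemma~\ref{lem:separated}. This gives $\gtrsim R^{Ad}$ distinct terminal states, for $\Omega_R$ and for the stated libraries alike. \qed
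\end{proof}

\subsection{The Effect of Pruning}\label{sec:pruning}

The next lemma adapts the error accumulation argument of~\cite{PF}. Assume A-4 and fix $T_0>0$. The set reachable within time $T_0$ is bounded, by the proof of Lemma~\ref{lem:fibres}. On a closed ball containing it, and for inputs in $\Omega$, let $L$ be a Lipschitz constant of $f$ in $x$ and let $g_1$ be the maximum of $g$. Put $C_0=\sqrt n\,e^{LT_0}T_0/c$.

\begin{lemma}\label{lem:tracking}
Suppose $h(R)>T_0/\Delta$. Let $w$ be a word with $\tau(w)\le T_0$ whose trajectory stays at distance greater than $C_0R/\eta$ from the complement of $\Xf$. Suppose the search does not return a solution of cost at most $g_1\tau(w)$. Then some queued word ends outside $\Xg$ and within $C_0R/\eta$ of $\Phi_w(\xic)$.
\end{lemma}
\begin{proof}
The search terminates because the tree of words below the depth limit is finite. A queued word of duration at most $\tau(w)$ costs at most $g_1\tau(w)$. By the hypothesis and the order of the queue, every such word is removed before termination, ends outside $\Xg$, and is extended.

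For each prefix of $w$, of length $j$, we find a queued word $w_j$ of length at most $j$ that ends within
\[
\varepsilon_j=j\,e^{Lj\Delta}\sqrt n/\eta\le C_0R/\eta
\]
of the end of that prefix. Take $w_0$ to be empty. Given $w_j$, extend it by the next letter of $w$. During this step its trajectory stays within $e^{L\Delta}\varepsilon_j\le C_0R/\eta$ of the corresponding piece of the trajectory of $w$. The extension is therefore feasible, and its length is below the depth limit.

If the extension is queued, take it as $w_{j+1}$. Otherwise it is discarded in favor of a label that lies in the same cell and has no greater duration. Every label is queued, so we take that label as $w_{j+1}$. In both cases the error is at most $e^{L\Delta}\varepsilon_j+\sqrt n/\eta\le\varepsilon_{j+1}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:labels}]
Every signal in $\U$ is a $d_\U$-limit of words as $R\to\infty$~\cite[Lemma 3]{PF}, and trajectories depend continuously on signals. By A-4 there are therefore $T_0,\varepsilon>0$ with the following property. For all large $R$, some word of duration at most $T_0$ stays at distance $\varepsilon$ or more from the complement of $\Xf$, and ends at distance $\varepsilon$ or more from the complement of $\Xg$.

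Since $R/\eta\to0$, the conclusion of Lemma~\ref{lem:tracking} is impossible for this word when $R$ is large. Hence the search returns a solution of cost at most $g_1T_0$. Words leave the queue in order of nondecreasing cost, so each removed word has duration at most $g_1T_0/g_0$. Every label then has duration at most $T=g_1T_0/g_0+1$. Thus $|\Sigma|\le K_R(T,\eta)$, and Theorem~\ref{thm:cells}(ii) gives the upper bound.

For the lower bound, choose $\tau\le T_0$ so small that all trajectories of duration at most $g_1\tau/g_0$ stay in a closed ball contained in $\Xf\setminus\overline{\Xg}$. No solution costs $g_1\tau$ or less. For large $R$, Lemma~\ref{lem:tracking} therefore applies to every word of duration at most $\tau$.

Lemma~\ref{lem:separated} with $\rho=R/\eta$ supplies $\gtrsim R^\mu(\eta/R)^d$ such words whose terminal states are $\kappa R/\eta$-separated. Each of these states lies within $C_0R/\eta$ of the terminal cell of a queued word. One cell is that close to only boundedly many of them. The terminal cell of every nonempty queued word has a label, and $\Sigma$ is nonempty. This proves the lower bound.

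If $g\equiv1$ and $\vartheta_R=0$, extensions are examined in order of nondecreasing duration. Every extension that ends in a labelled cell is then discarded. The queued words are exactly the labels and the empty word. \qed
\end{proof}

\subsection{Sharpness for Exact Merging}\label{sec:generic}

Let $\Omega_R=\Omega\subset\QQ^m$ be finite. For a sequence $w$ of inputs, let $\gamma_w(t)$ be the terminal state when each input is held for time $t$. This function is analytic on an open interval containing $[0,\infty)$. Let $V(N)$ be the number of distinct functions $\gamma_w$ with $w$ of length at most $N$.

Two distinct such functions agree at only countably many points. Hence, for all $c$ outside a countable set,
\begin{equation}\label{eq:generic}
N_R(T)=V(\lfloor TR/c\rfloor)\qquad\text{for every }R.
\end{equation}

Regard vector fields as differential operators, and define a linear map $\Gamma$ by
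\[
\Gamma(e_{i_1}\cdots e_{i_k})=(f_{i_1}\cdots f_{i_k}\id)(\xic).
\]
Let $S(w)$ be the signature of $w$ with unit time step, and let $S_k(w)$ be its part of degree $k$. Composing the Taylor series of the flows shows that the coefficient of $t^k$ in $\gamma_w$ is $\Gamma(S_k(w))$, for $k$ up to the degree of truncation. For $a\in L_k$ we have $\Gamma(a)=f_a(\xic)$. If this vector is zero, then $\Gamma(aP)=0$ for every $P$.

\begin{proof}[of Theorem~\ref{thm:sharp}(i)]
Corollary~\ref{cor:exact} gives the upper bound. For the lower bound, write $S(w)=e^\zeta e^\xi$ as in Lemma~\ref{lem:lattice}; both $\zeta$ and $\xi$ are rational. Since $E=\{0\}$, the factor $e^\zeta$ does not affect $\Gamma$. Thus $\Gamma(S_k(w))=\Gamma((e^\xi)_k)$ for $k\le s$.

Suppose two words have factors $\xi\ne\xi'$ that first differ in degree $k$. Their Taylor coefficients of order $k$ differ by $\Gamma(\xi_k-\xi_k')$. This is nonzero, because $\xi_k-\xi'_k$ is a nonzero rational point of $\fm_k$. Hence $V(N)$ is at least the number of values of $\xi$ on words of length at most $N$.

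Apply Lemma~\ref{lem:separated} to the system~\eqref{eq:signature} on $\mathbb T$, with time step $1/N$ and $\tau=1$. For this system $d=0$ and $\mu=\sum_kk\dim L_k$. After dilation, we obtain $\gtrsim N^{\sum_kk\dim L_k}$ distinct signatures $S(w)$ with $w$ of length at most $N$. By Lemma~\ref{lem:lattice}, their factors $\zeta$ take $\lesssim N^{\sum_kk\dim\fh_k}$ values. So $\xi$ takes $\gtrsim N^\nu$ values, and~\eqref{eq:generic} completes the proof. \qed
\end{proof}

The next argument adapts to orbits the dimension count by which Grigorchuk~\cite{Grigorchuk} and Lubotzky and Mann~\cite{LM} obtained a growth gap for groups.

\begin{proof}[of Theorem~\ref{thm:sharp}(ii)]
If $\fg$ is not nilpotent, every $\fg_k$ contains a nonzero analytic field. Such a field vanishes only on a null set. For almost every $\xic$ we can therefore choose, for every $k$, an element $a_k\in L_k$ and a linear functional $\lambda_k$ on $\RR^n$ with $\lambda_k(\Gamma(a_k))=1$.

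Fix $N\ge1$, and now truncate $\mathbb T$ and $G$ above degree $N$. For $k\le N$ define $p_k(S)=\lambda_k(\Gamma(S_k))$. The number $p_k(S(w))$ depends only on $\gamma_w$. We claim that the monomials $\prod_kp_k^{\alpha_k}$ with $\sum_kk\alpha_k\le N$ are linearly independent as functions on the words of length at most $N$.

Suppose a linear combination $P(p_1,\dots,p_N)$ of them vanishes on these words. The shuffle identity~\cite[Chapter 3]{Reutenauer} states that on $G$ the product of a linear functional of $S_j$ and one of $S_k$ is a linear functional of $S_{j+k}$, whenever $j+k\le N$. So $P(p_1,\dots,p_N)$ is the restriction to $G$ of a linear functional on $\mathbb T$.

The span of the signatures of words of length at most $N$ contains all products of at most $N$ factors $\exp(e(v))-1$ with $v\in\Omega$. By A-2, the lowest-degree terms of these products span each homogeneous part of $\mathbb T$. These signatures therefore span $\mathbb T$, and $P(p_1,\dots,p_N)$ vanishes on all of $G$.

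On the other hand, $p_k(\exp\sum_jt_ja_j)$ equals $t_k$ plus a polynomial in $t_1,\dots,t_{k-1}$. Thus $(p_1,\dots,p_N)$ maps $G$ onto $\RR^N$, which forces $P=0$ and proves the claim.

It follows that $V(N)$ is at least the number of these monomials. Each subset of $\{1,\dots,\lfloor\sqrt N\rfloor\}$ has sum at most $N$ and gives one monomial. Hence $V(N)\ge2^{\lfloor\sqrt N\rfloor}$, which also holds for $N=0$. Now apply~\eqref{eq:generic}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sharp}(iii)]
We will choose integers $2\le R_1<R_2<\cdots$. Define homogeneous polynomials
\[
W_l(y_1,y_2)=\prod_{(i,j)\in\{0,\dots,R_l^2\}^2\setminus\{(0,0)\}}(jy_1-iy_2).
\]
Take $\varepsilon_l>0$ with $|\varepsilon_lW_l|\le2^{-l}$ on the complex ball of radius $l$. Then $W=\sum_l\varepsilon_lW_l$ is entire. The system
\[
\dot y_1=1-u,\qquad\dot y_2=u,\qquad\dot z=(1-u)\,\partial_1W(y),\qquad\xic=0,
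\]
satisfies A-1.

For $k\ge2$, the space $\fg_k$ is spanned by the partial derivatives of order $k-2$ of $\partial_1\partial_2W$, multiplied by $\partial_z$. The $W_l$ are nonzero, are divisible by $y_1y_2$, and have increasing degrees. So $\partial_1\partial_2W$ has infinitely many nonzero Taylor coefficients at the origin, and $d=1$.

Let $R=R_l\ge T/c$. A word of duration at most $T$ has at most $R^2$ letters. At its switching times $y$ lies in $\Delta\{0,\dots,R^2\}^2$, where all $W_j$ with $j\ge l$ vanish. The terminal value of $z$ is the sum of the increments of $W$ over the steps with $u=0$. It therefore has the form
\[
\sum_{j<l}\varepsilon_j\,\Delta^{\deg W_j}\,n_j,
\]
where $n_j$ is an integer with $|n_j|\le C_jR^{2\deg W_j+2}$ and $C_j$ depends only on $R_j$. There are at most $(R^2+1)^2$ terminal values of $y$. Hence $N_R(T)\le R^{B_l}$, with $B_l$ depending only on $R_1,\dots,R_{l-1}$. Choosing each $R_l$ so that $\omega(R_l)\ge B_l$ completes the construction. \qed
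\end{proof}

\section{Conclusion}

For analytic control-affine systems with inputs on a rational grid, a GLC search with polynomially fine cells behaves like a search in $d$ dimensions, repeated a number of times polynomial in $qR$. The directions that persist in the lower central series are resolved at every polynomial scale. The remaining directions are quantized by the time step and the inputs. For $q$ polynomial in $R$, exact merging gives a polynomial graph on a bounded horizon precisely when no direction persists.

Several questions remain. The lower bound for the pruned search is smaller by a factor $R^d$ than the bound for the equivalence classes, and we do not know whether pruning can save this much. When $d>0$ and $\mu<\nu$, or when $q$ grows with $R$, the exact power of $R$ is not determined here. We have also not determined whether Theorem~\ref{thm:sharp}(ii) can be improved to an exponential bound for all analytic systems.

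\begin{thebibliography}{99}

\bibitem{DXCR} Donald, B., Xavier, P., Canny, J., Reif, J.: Kinodynamic motion planning. J. ACM \textbf{40}(5) (1993) 1048--1066

\bibitem{BMP} Bicchi, A., Marigo, A., Piccoli, B.: On the reachability of quantized control systems. IEEE Trans. Automat. Control \textbf{47}(4) (2002) 546--563

\bibitem{PKK} Pivtoraiko, M., Knepper, R.A., Kelly, A.: Differentially constrained mobile robot motion planning in state lattices. J. Field Robotics \textbf{26}(3) (2009) 308--333

\bibitem{BL} Barraquand, J., Latombe, J.C.: Nonholonomic multibody mobile robots: controllability and motion planning in the presence of obstacles. Algorithmica \textbf{10} (1993) 121--155

\bibitem{SST} Li, Y., Littlefield, Z., Bekris, K.E.: Asymptotically optimal sampling-based kinodynamic planning. Int. J. Robotics Research \textbf{35}(5) (2016) 528--564

\bibitem{SAF} Saluzzi, L., Alla, A., Falcone, M.: Error estimates for a tree structure algorithm solving finite horizon control problems. arXiv:1812.11194

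\bibitem{PF} Paden, B., Frazzoli, E.: A generalized label correcting method for optimal kinodynamic motion planning. arXiv:1607.06966 (2016)

\bibitem{DH} Deshpande, S.A., How, J.P.: Dispersive forward tree search for optimal control: coverage, complexity, and computation. arXiv:2608.26314 (2026)

\bibitem{Gromov} Gromov, M.: Groups of polynomial growth and expanding maps. Publ. Math. IH\'ES \textbf{53} (1981) 53--78

\bibitem{BGT} Breuillard, E., Green, B., Tao, T.: The structure of approximate groups. Publ. Math. IH\'ES \textbf{116} (2012) 115--221

\bibitem{Carriere} Carri\`ere, Y.: Feuilletages riemanniens \`a croissance polyn\^omiale. Comment. Math. Helv. \textbf{63} (1988) 1--20

\bibitem{Bass} Bass, H.: The degree of polynomial growth of finitely generated nilpotent groups. Proc. London Math. Soc. \textbf{25} (1972) 603--614

\bibitem{Guivarch} Guivarc'h, Y.: Croissance polynomiale et p\'eriodes des fonctions harmoniques. Bull. Soc. Math. France \textbf{101} (1973) 333--379

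\bibitem{HRR} Hanson, B., Roche-Newton, O., Rudnev, M.: Higher convexity and iterated sum sets. arXiv:2005.00125 (2020)

\bibitem{Ghys} Ghys, \'E.: Sur les groupes engendr\'es par des diff\'eomorphismes proches de l'identit\'e. Bol. Soc. Brasil. Mat. \textbf{24} (1993) 137--178

\bibitem{DN} Dawson, C.M., Nielsen, M.A.: The Solovay--Kitaev algorithm. Quantum Inf. Comput. \textbf{6}(1) (2006) 81--95

\bibitem{NT} Neumann, B.H., Taylor, T.: Subsemigroups of nilpotent groups. Proc. Roy. Soc. London Ser. A \textbf{274} (1963) 1--4

\bibitem{RS} Rothschild, L.P., Stein, E.M.: Hypoelliptic differential operators and nilpotent groups. Acta Math. \textbf{137} (1976) 247--320

\bibitem{Reutenauer} Reutenauer, C.: Free Lie Algebras. Oxford University Press (1993)

\bibitem{Nagano} Nagano, T.: Linear differential systems with singularities and an application to transitive Lie algebras. J. Math. Soc. Japan \textbf{18} (1966) 398--404

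\bibitem{Sontag} Sontag, E.D.: Mathematical Control Theory. 2nd edn. Springer (1998)

\bibitem{Grigorchuk} Grigorchuk, R.I.: On the Hilbert--Poincar\'e series of graded algebras associated with groups. Mat. Sb. \textbf{180}(2) (1989) 207--225

\bibitem{LM} Lubotzky, A., Mann, A.: On groups of polynomial subgroup growth. Invent. Math. \textbf{104} (1991) 521--533

\end{thebibliography}
\end{document}
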